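\documentclass[prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{From the inverted parabola to the semicircle:\\
universal spreading in a one-dimensional $N$-player game with contact repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a one-dimensional Mean Field Game with linear congestion cost and no confinement, the density is predicted to spread as an inverted parabola of width $t^{2/3}$. We study the underlying noisy $N$-player game, with contact interaction, in the open-loop equilibrium that minimizes its potential. For bounded terminal costs and a narrow initial crowd, we determine the density of players when $N\to\infty$ and $1\ll t\ll T$, where $T$ is the horizon. No relation between $N$ and $t$ is imposed. The parabola is the limit if and only if $t\ll N^3$, and for $t\gg N^3$ it is replaced by Wigner's semicircle. We obtain the crossover exactly: it is given by the potential on the axis of a circular plate capacitor, and its edge is a rational curve. The proof of universality rests on an exact convexity of the $N$-player problem in ranked coordinates.
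\end{abstract}

\maketitle

A Mean Field Game \cite{LL07} replaces a large but finite population by a continuous density. When the population is free to spread forever, it becomes ever more dilute, and it is not clear for how long this replacement remains valid. We consider $N$ players on the line, with states
\[
dX^i_t=a^i_t\,dt+dW^i_t,\qquad X^i_0=x^i,\qquad 0\le t\le T,
\]
where the $W^i$ are independent Brownian motions. The controls are open-loop: they are progressively measurable functionals of $(W^1,\dots,W^N)$, with $\E\int_0^T|a|^2dt<\infty$. Each player pays for effort and for the empirical density of the others at its own position,
\begin{equation}\label{cost}
J_i=\E\Big[\frac12\int_0^T(a^i_t)^2dt+\frac1N\sum_{j\ne i}L^{ij}_T+c_T(X^i_T)\Big],
\qquad L^{ij}_t=\int_0^t\delta(X^i_s-X^j_s)\,ds .
\end{equation}
Here $L^{ij}$ is a local time. It is well defined because the law of $X$ is absolutely continuous with respect to Wiener measure. This is the unconfined game of Bonnemain, Gobron and Ullmo \cite{BGU}, with the self-interaction omitted. Their constants $\mu$, $\sigma$ and $g<0$ are restored by taking $\mu\sigma^4/|g|$ and $\mu^2\sigma^6/g^2$ as units of length and time.

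Put $L=\sum_{i<j}L^{ij}$ and
\begin{equation}\label{potential}
\cJ(a)=\E\Big[\frac12\int_0^T|a_t|^2dt+\frac1NL_T+\sum_ic_T(X^i_T)\Big].
\end{equation}
Since $J_i-\cJ$ does not depend on $a^i$, a minimizer of the potential $\cJ$ is a Nash equilibrium. We shall see that it exists when $c_T$ is bounded and Lipschitz. This is the equilibrium studied here.

From simulations of the mean field equations, and from a hodograph transform that turns their weak noise limit into an electrostatic problem, the authors of \cite{BGU} predicted that for $1\ll t\ll T$ the density forgets both boundary conditions and becomes
\begin{equation}\label{parabola}
m_{\rm par}(t,x)=\frac{3\,(z(t)^2-x^2)_+}{4z(t)^3},\qquad z(t)=3\,(t/2)^{2/3}.
\end{equation}
In their picture this profile is the field of a point charge. For the noiseless mean field equations, Cardaliaguet, Munoz and Porretta \cite{CMP} developed the free boundary theory, and Munoz \cite{Munoz} proved convergence to the self-similar profile for a class of compactly supported data. The passage from $N$ players to a local coupling was treated by Cardaliaguet \cite{Card} for a fixed horizon and a regularized interaction. None of these results describes the game \eqref{cost} at times that grow with $N$. We ask what this game does over the whole range $1\ll t\ll T$.

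The answer is again electrostatic, with a capacitor in the place of the point charge. For $B>0$ let $\rho$ solve the Love--Lieb equation \cite{Love,LiebLiniger}
\begin{equation}\label{love}
\rho(\lambda)-\frac1\pi\int_{-B}^B\frac{\rho(\lambda')\,d\lambda'}{1+(\lambda-\lambda')^2}=\frac1{2\pi},
\qquad m=\int_{-B}^B\rho\,d\lambda,\qquad e(m)=\frac12\int_{-B}^B\lambda^2\rho\,d\lambda .
\end{equation}
The map $B\mapsto m$ is an increasing bijection of $(0,\infty)$. For $v>0$ set
\begin{equation}\label{Omega}
\Omega(v,m)=\int_{-B}^B\rho(\lambda)\Big(\frac1{v+i\lambda}-\frac1{v+1+i\lambda}\Big)d\lambda .
\end{equation}
Two coaxial discs of radius $B$, a unit distance apart and held at potentials $\pm\frac12$, carry charges $\pm m$. The function $\Omega$ is their potential on the axis, at height $v$ above the positive plate. (The link between this capacitor and the one-dimensional Bose gas is due to Gaudin; see \cite{FLM}.)

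We write $m^N_t=N^{-1}\sum_i\delta_{X^i_t}$, denote the quadratic Wasserstein distance by $\mathcal W_2$, and put
\[
r=\min\big(t^{2/3},\sqrt{Nt}\,\big),\qquad m_{\rm sc}(t,x)=\frac{\sqrt{(4t-x^2)_+}}{2\pi t}.
\]

\begin{theorem}
(a) For each $\tau>0$ the relations
\begin{equation}\label{hodo}
m\tau=-\partial_v\Omega(v,m),\qquad x=v\tau+\partial_m\Omega(v,m),\qquad v,m>0,
\end{equation}
define $m$ as a function of $x\in(0,x_+(\tau))$. Extended evenly, and by zero for $|x|\ge x_+(\tau)$, it is a probability density $m_*(\tau,x)$. The edge is the curve
\begin{equation}\label{edge}
\tau=\frac{2v+1}{v^2(v+1)^2},\qquad x_+=\frac{3v+2}{v(v+1)^2},\qquad v>0 .
\end{equation}

(b) Consider any sequence of games \eqref{cost} with $N\to\infty$, $t\to\infty$ and $T/t\to\infty$. Assume that $\sup|c_T|$ stays bounded and that $N^{-1}\sum_i(x^i)^2=o(r^2)$. Let the controls minimize $\cJ$, exactly or up to an error $o(Nr^2/t)$. Then
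\begin{equation}\label{main}
\E\,\mathcal W_2\Big(m^N_t,\ \frac1{N^2}\,m_*\Big(\frac t{N^3},\frac{\cdot}{N^2}\Big)\Big)^2=o(r^2).
\end{equation}

(c) Under the same assumptions, $\E\,\mathcal W_2(m^N_t,m_{\rm par}(t,\cdot))^2=o(t^{4/3})$ if and only if $t/N^3\to0$. If $t/N^3\to\infty$, then $\E\,\mathcal W_2(m^N_t,m_{\rm sc}(Nt,\cdot))^2=o(Nt)$.
\end{theorem}

The time $N^3$ has a simple meaning. Under \eqref{parabola} neighbors are a distance $t^{2/3}/N$ apart. When this distance reaches $N$, the inverse of the coupling constant, it pays to avoid each neighbor individually. Semicircles are known to arise in games with an inverse square interaction \cite{CCP}. Here one emerges from the ordinary congestion cost.

We first prove that the ranked game is convex, and deduce at finite $N$ that it forgets its boundary conditions. This reduces the problem to a horizon comparable with $t$, for which we take a hydrodynamic limit. We then solve the limit equations exactly.

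\paragraph*{Ranked representation}

Let $\cC=\{z_1\le\dots\le z_N\}$ and let $(\mathbf e_k)$ be the standard basis of $\R^N$. For a continuous path $\gamma$ starting in $\cC$, the Skorokhod problem has a unique solution \cite{HR}
\[
Z=\gamma+\sum_{k=1}^{N-1}\Lambda^k(\mathbf e_{k+1}-\mathbf e_k)\in\cC .
\]
Each $\Lambda^k$ is continuous and nondecreasing, starts at $0$, and increases only when $Z^k=Z^{k+1}$. Equivalently, with $\Lambda^0=\Lambda^N=0$,
\begin{equation}\label{skor}
2\Lambda^k_t=\max_{s\le t}\big(\Lambda^{k-1}_s+\Lambda^{k+1}_s+\gamma^k_s-\gamma^{k+1}_s\big)_+ .
\end{equation}
We use the standard decomposition of ranked processes without triple collisions \cite{BG}. The increasing rearrangement $Z$ of $X$ solves this problem for $\gamma=Z_0+\int\tilde a\,ds+\tilde W$, and $L=\sum_k\Lambda^k$. Here $\tilde a$ and $d\tilde W$ are $a$ and $dW$ listed by rank, so that $\tilde W$ is a Brownian motion.

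Until the final step of the proof we take $c_T=0$, and write $\cJ_0$ for the corresponding potential. Define
\[
U_T(x)=-\log\E^0_x\,e^{-L_T/N},
\]
where $\E^0_x$ refers to uncontrolled Brownian motion from $x$. This function is symmetric in $x$ and nondecreasing in $T$.

\begin{lemma}\label{convex}
$U_T$ is convex on $\cC$. It is Lipschitz, with a constant depending only on $N$.
\end{lemma}

\begin{proof}
For two paths $\gamma,\gamma'$, Eq.~\eqref{skor} shows that $D_k=\max_t|\Lambda^k_t-\Lambda'^k_t|$ satisfies $2D_k\le D_{k-1}+D_{k+1}+2\|\gamma-\gamma'\|_\infty$. The discrete maximum principle gives $D_k\le k(N-k)\|\gamma-\gamma'\|_\infty$, and the Lipschitz bound follows.

Let $\bar\gamma$ be a convex combination of $\gamma$ and $\gamma'$, with solution $\bar\Lambda$. Let $\Lambda''$ be the same combination of $\Lambda$ and $\Lambda'$. By convexity of the right side of \eqref{skor}, the pair $(\Lambda'',\bar\gamma)$ satisfies \eqref{skor} with $\ge$ in place of $=$. Hence $\bar D_k=\max_t(\bar\Lambda^k_t-\Lambda''^k_t)_+$ satisfies $2\bar D_k\le\bar D_{k-1}+\bar D_{k+1}$, and so vanishes. Thus $L_T$ is a convex function of the path $\gamma=z+\tilde W$.

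Replace $\tilde W$ by a piecewise linear interpolation. Then $\E\,e^{-L_T/N}$ is a marginal of a finite-dimensional log-concave function, and is log-concave in $z\in\cC$ by Pr\'ekopa's theorem \cite{Prekopa}. Let the mesh tend to zero.
\end{proof}

Away from collisions $e^{-U}$ solves the heat equation, so $\alpha^T(s,x)=-\nabla U_{T-s}(x)$ is smooth there. It is also bounded. Under Wiener measure $\mathcal M_s=\exp(-L_s/N-U_{T-s}(X_s))$ is a martingale, hence a stochastic integral. Collision times have zero Lebesgue measure, and It\^o's formula between collisions identifies the integrand as $\mathcal M\alpha^T$. Therefore
\[
U_T(x)-L_T/N=\int_0^T\alpha^T\cdot dX-\frac12\int_0^T|\alpha^T|^2ds .
\]
By absolute continuity this holds for every control. Taking expectations,
\begin{equation}\label{verif}
\cJ_0(a)=U_T(x)+\frac12\,\E\int_0^T|a_s-\alpha^T(s,X_s)|^2ds .
\end{equation}
Equations with bounded drift have strong solutions \cite{Ver}, so the feedback $\alpha^T$ gives the minimizer. Its law has density $e^{U_T(x)-L_T/N}$ with respect to Wiener measure. The Lipschitz bound and the derivation of \eqref{verif} are unchanged if a bounded Lipschitz $c_T$ is included, which gives the existence asserted above.

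Let $Z^T$ denote the ranked optimal process. Let $Z$ be any ranked controlled process driven by the same $\tilde W$. In $d|Z-Z^T|^2$ the reflection terms are nonpositive, and by Lemma~\ref{convex} so is $(Z-Z^T)\cdot(\alpha^T(s,Z)-\alpha^T(s,Z^T))$. Hence
\begin{equation}\label{contract}
|Z_t-Z^T_t|\le|Z_0-Z^T_0|+\int_0^t|\tilde a_s-\alpha^T(s,Z_s)|\,ds .
\end{equation}
In particular the reflected equation for $Z^T$ has pathwise uniqueness. By the Yamada--Watanabe theorem it can be solved for any given $\tilde W$, so these couplings exist.

Write $\|\cdot\|_2$ for the root mean square of the Euclidean norm. Eqs.~\eqref{verif} and \eqref{contract} give
\begin{equation}\label{near}
\|Z_t-Z^T_t\|_2\le|Z_0-Z^T_0|+\big(2t\,[\cJ_0(a)-U_T(Z_0)]\big)^{1/2}.
\end{equation}
For two copies of $Z^T$ with the same starting point and independent noises, the same computation bounds the mean squared distance by $2Nt$. Thus
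\begin{equation}\label{var}
\E|Z^T_t-\E Z^T_t|^2\le Nt .
\end{equation}

\paragraph*{Loss of memory of the horizon}

Eq.~\eqref{contract} controls the influence of the initial condition. Through a gradient estimate of Bakry--\'Emery type \cite{BGL}, it also controls that of the horizon.

\begin{lemma}\label{horizon}
Let $t\le S<T$, and let $Z^T$ and $Z^S$ have the same starting point and the same noise. Then
\[
\|Z^T_t-Z^S_t\|_2\le t\,\|\alpha^T(S,Z^T_S)\|_2 .
\]
\end{lemma}

\begin{proof}
Put $\varphi=e^{-U_{T-S}}$ and $h_s=e^{U_{S-s}-U_{T-s}}$ for $s<S$. Then $\nabla\log h_s=\alpha^T-\alpha^S$. By the Markov property, $h_s(z)=\E[\varphi(Z^S_S)\mid Z^S_s=z]$. Moreover, starting from $z$ at time $s$, the law of $Z^T$ on $[s,S]$ is that of $Z^S$ weighted by $\varphi(Z^S_S)/h_s(z)$.

By \eqref{contract}, $Z^S_S$ depends on $z$ with Lipschitz constant $1$. It lies almost surely in the interior of $\cC$, where the Lipschitz function $\varphi$ is smooth. So $|\nabla h_s(z)|\le\E[\,|\nabla\varphi(Z^S_S)|\mid Z^S_s=z]$, which means that
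\[
|\alpha^T(s,z)-\alpha^S(s,z)|\le\E\big[\,|\alpha^T(S,Z^T_S)|\ \big|\ Z^T_s=z\big].
\]
Now apply \eqref{contract} with horizon $S$ and $Z=Z^T$.
\end{proof}

Since $\E\int_0^T|\alpha^T|^2ds\le2U_T(z)$, some $S\in[T/4,T/2]$ satisfies $\E|\alpha^T(S,Z^T_S)|^2\le8U_T(z)/T$. Let $M\ge2$ and $T\ge4Mt$. Starting from $T_0=T$, repeat this choice until the horizon first falls below $4Mt$. We obtain horizons $T_{j+1}\in[T_j/4,T_j/2]$, with a last one $T_J\in[Mt,4Mt)$, such that
\begin{equation}\label{chain}
\|Z^T_t-Z^{T_J}_t\|_2\le t\sum_{j<J}\big(8U_{T_j}(z)/T_j\big)^{1/2}.
\end{equation}
Rough bounds on the cost suffice to sum this series.

\begin{lemma}\label{rough}
For all $z\in\cC$, $U_T(z)\le3NT^{1/3}$. If $z_i=ib$ with $b>0$, then also $U_T(z)\le CN^2\log(2+T/(Nb^2))$, with $C$ an absolute constant.
\end{lemma}

\begin{proof}
Let $G_s$ be the centered Gaussian density of variance $s$. If $X_s=z(s)+W_s$ with $z(s)$ deterministic, then $\E L^{ij}_T=\int_0^TG_{2s}(z_j(s)-z_i(s))\,ds$. Also
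\begin{equation}\label{gauss}
\sum_{k\ge1}G_s(kb)\le\frac1{2b}\qquad\text{for all }s,b>0 .
\end{equation}
The choice $z_i(s)=z_i+is^{2/3}/N$ therefore costs at most $N\int_0^T(\frac29+\frac12)s^{-2/3}ds\le3NT^{1/3}$.

For the second bound, $e^{-U_T(z)}$ is at least the probability that no collision occurs. This probability equals $\Delta(z)\,\E[1/\Delta(D_T)]$, where $\Delta$ is the Vandermonde product and $D$ is Dyson's Brownian motion from $z$ \cite{Grabiner}. One has $\E|D_T|^2=|z|^2+N^2T$. With $p=N(N-1)/2$, the inequality of the means gives $\Delta(D_T)\le(N|D_T|^2/p)^{p/2}$, while $\Delta(z)=b^p\prod_{k<N}k!\ge(bN/C)^p$. Jensen's inequality concludes.
\end{proof}

\paragraph*{Hydrodynamic limit}

From now on $N\to\infty$ and $t\to\infty$. After passing to a subsequence we may assume that
\[
\kappa_N=(t/N^3)^{1/2}\longrightarrow\kappa\in[0,\infty].
\]
We measure time in units of $t$, length in units of $R$, and cost in units of $NR^2/t$, where
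\[
R=t^{2/3}\quad(\kappa=0),\qquad R=\sqrt{Nt}\quad(\kappa>0).
\]
Thus $R$ is comparable with $r$, and $R^2/t\to\infty$. Define
\[
e_0(m)=\frac{m^2}2,\qquad e_\kappa(m)=\kappa^3e(m/\kappa)\quad(0<\kappa<\infty),\qquad e_\infty(m)=\frac{\pi^2m^3}6 .
\]

We need one classical result on the Bose gas \cite{LiebLiniger,Dorlas,Robinson}; see also Eqs.~(1.3)--(1.6) of \cite{LSY}. Let $E^{\rm D}_\kappa(p,\ell)$ and $E^{\rm N}_\kappa(p,\ell)$ be the Dirichlet and Neumann ground state energies of $-\frac12\nabla^2+\kappa\sum_{i<j}\delta(x_i-x_j)$ for $p$ particles in an interval of length $\ell$. For $0<\kappa\le\infty$,
\begin{equation}\label{thermo}
E^{\rm D,N}_\kappa(p,\ell)/\ell\longrightarrow e_\kappa(m)\qquad\text{as }\ell\to\infty,\ p/\ell\to m .
\end{equation}
The function $e_\kappa$ is convex, increasing and superlinear, and $e_\kappa(0)=0$. Hence $f(w)=we_\kappa(1/w)$, the energy per particle at spacing $w$, is convex and decreasing, with $f(0)=\infty$.

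Let $\cQ$ be the cone of nondecreasing functions in $L^2(0,1)$, with norm $\|\cdot\|$. These are quantile functions, and their distance is $\mathcal W_2$. To $z\in\cC$ we associate $\hat z(q)=z_{\lceil Nq\rceil}/R$. For $Q\in\cQ$, and for paths $Y:[0,S]\to\cQ$ of class $H^1$, put
\[
F(Q)=\int_0^1f(Q'(q))\,dq,\qquad A(Y)=\int_0^S\Big(\frac12\|\dot Y_u\|^2+F(Y_u)\Big)du ,
\]
where $Q'$ is the almost everywhere derivative. The functional $F$ is convex.

Actions of this form were proposed for quantum fluids in imaginary time by Abanov \cite{Abanov}. For $\kappa=\infty$ one recovers Matytsin's action \cite{Matytsin}, made rigorous by Guionnet and Zeitouni \cite{GZ}. The proof below adapts to paths the method of Dirichlet and Neumann boxes used for ground states in \cite{LSY}.

\begin{proposition}\label{hydro}
Let $S_N/t\to S\in(1,\infty)$, and let the starting points satisfy $\hat z\to Q_0$ in $L^2$, with $F(Q_0)<\infty$. Then $A$ has a unique minimizer $Y$ among paths starting at $Q_0$, and $\E\|\hat Z^{S_N}_t-Y_1\|^2\to0$.
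\end{proposition}

\begin{proof}
Let $A_*<\infty$ be the infimum. By \eqref{contract} it suffices to treat one sequence of starting points converging to $Q_0$.

\emph{Step 1: upper bound.} We construct such a sequence for which
\begin{equation}\label{upper}
\limsup\frac t{NR^2}\,U_{S_N}(z)\le A_* .
\end{equation}
Take a path of finite action starting at $Q_0$. Average it over $n$ equal cells in $q$. Interpolate linearly between the centers of the cells, extend by constants on the two remaining half cells, and add $\delta q$. By Jensen's inequality and the monotonicity of $f$, this raises $F$ by at most $f(\delta)/n$. The new path converges in $H^1(0,S;L^2)$ to the old one as $n\to\infty$ and then $\delta\to0$.

Next interpolate linearly in time on a fine grid, and prolong the path by a constant slightly beyond $S$. We get a path $Y^\circ$ with $\partial_qY^\circ\ge\delta$ that is affine in each variable on each rectangle of a grid. By a diagonal argument it is enough to achieve, up to an arbitrarily small error, the cost $A(Y^\circ)$ from starting points converging to $Y^\circ_0$.

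If $\kappa=0$, take $X^i_s=z_i(s)+W^i_s$ with $z_i(s)=RY^\circ(s/t,i/N)$. The cost of the control is a Riemann sum for the kinetic part of $A$. Fix $\eta>0$. If $i/N$ is at distance at least $\eta$ from the nodes of the grid, then \eqref{gauss} gives
\[
\sum_{j>i}G_{2s}(z_j-z_i)\le\frac NR\Big(\frac1{2\,\partial_qY^\circ(s/t,i/N)}+o(1)\Big).
\]
Indeed the terms with $j-i>\eta N$ are negligible because $R^2/t\to\infty$. For the other $i$ the sum is at most $N/(2\delta R)$. Since $Nt/R=NR^2/t$, letting $\eta\to0$ gives the potential part of $A$.

If $\kappa>0$, use $R/N$ and $t/N$ as units of length and time. The coupling becomes $\kappa_N$, and the unit of cost is $N^2$. We may raise the coupling to a fixed $\bar\kappa>\kappa$, or to $\bar\kappa=\infty$ if $\kappa=\infty$. Divide the players into blocks of $p$ consecutive labels. We bound $e^{-U}$ from below by imposing two conditions.

First, block $j=0,1,\dots$ stays in the interval of length $pw$ whose left end is $NY^\circ(s/N,jp/N)$. Here $w$ is the minimum of $\partial_qY^\circ$ on the current rectangle. We take $w=\delta$ for the boundedly many blocks that straddle a node or are incomplete. These intervals are disjoint, so different blocks do not interact. Second, at each grid time, including $0$, the positions of a block relative to its left end lie in a fixed closed ball $D\subset\{0<\xi_1<\dots<\xi_p<p\delta\}$, with the obvious change for an incomplete block.

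In a box at rest, the weight of a passage from a point of $D$ to $D$ in time $h\ge1$ is at least $c\,e^{-hE^{\rm D}_{\bar\kappa}(p,pw)}$, with $c>0$ independent of $h$. Indeed the kernel at time $1$ is bounded below on $D\times D$, and the indicator of $D$ has positive overlap with the ground state. If the box moves with velocity $v$, the Cameron--Martin formula adds $phv^2/2+O(1)$ to the cost. Summing over blocks and time intervals,
\[
\limsup N^{-2}U_{S_N}(z)\le\iint\Big(\frac12(\partial_uY^\circ)^2+\frac1pE^{\rm D}_{\bar\kappa}(p,pw)\Big)dq\,du .
\]
Let $p\to\infty$ using \eqref{thermo}, let $\bar\kappa\downarrow\kappa$, and refine the time grid. This proves \eqref{upper}.

\emph{Step 2: a static lower bound.} Let $\epsilon_N(p,\ell)$ be the Neumann ground state energy of $p$ particles with coupling $1/N$ in an interval of length $\ell R/N$, in units of $R^2/t^2$. If $\kappa>0$, it equals $E^{\rm N}_{\kappa_N}(p,\ell)$ and tends to $E^{\rm N}_\kappa(p,\ell)$. If $\kappa=0$, it equals $E^{\rm N}_{\kappa'}(p,\ell)/\kappa'$ with $\kappa'=R/N^2\to0$, and tends to $p(p-1)/(2\ell)$ by first order perturbation theory. In both cases the limit, divided by $\ell$, tends to $e_\kappa(m)$ as $\ell\to\infty$ and $p/\ell\to m$. Since the interaction is positive, $\epsilon_N$ is superadditive in $p$.

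Let $e_\kappa^*$ be the Legendre transform of $e_\kappa$, and fix $\nu,\eta>0$. For $\ell$ large, and then $N$ large, we claim that
\begin{equation}\label{legendre}
\epsilon_N(p,\ell)\ge\nu p-\ell\,(e^*_\kappa(\nu)+\eta)\qquad\text{for all }p .
\end{equation}
Choose $m_0$ with $e_\kappa(m_0)>\nu m_0$, and put $p_0=\lceil m_0\ell\rceil$. The convergence above gives \eqref{legendre} for $p\le p_0$, and also $\epsilon_N(p_0,\ell)\ge\nu p_0$. Superadditivity then gives all $p$. We can therefore choose $\ell_N=o(N)$ so that \eqref{legendre} holds eventually for each rational $\nu,\eta>0$.

Divide the line into boxes of length $\ell_NR/N$. Let $\cE_N(x)=N^{-1}\sum_{\rm boxes}\epsilon_N(p_{\rm box},\ell_N)$, where $p_{\rm box}$ counts the coordinates of $x$ in the box. Neumann bracketing gives, as forms on $L^2(\R^N)$,
\begin{equation}\label{bracket}
H:=-\frac12\nabla^2+\frac1N\sum_{i<j}\delta(x_i-x_j)-\frac{NR^2}{t^2}\,\cE_N(x)\ \ge\ 0 .
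\end{equation}

We claim that
\begin{equation}\label{static}
\hat z\rightharpoonup Q\quad\Longrightarrow\quad\liminf\cE_N(z)\ge F(Q).
\end{equation}
Weak convergence of monotone functions implies convergence at continuity points. Take finitely many such points $q_j$, and denote increments between consecutive ones by $\Delta_j$. The particles with labels between $Nq_j$ and $Nq_{j+1}$ meet at most $N(\Delta_jQ+o(1))/\ell_N$ boxes. By superadditivity and \eqref{legendre},
\[
\liminf\cE_N(z)\ge\sum_j\sup_{\nu>0}\big(\nu\,\Delta_jq-e^*_\kappa(\nu)\,\Delta_jQ\big)=\sum_jf\Big(\frac{\Delta_jQ}{\Delta_jq}\Big)\Delta_jq .
\]
Refining the points and applying Fatou's lemma proves \eqref{static}.

\emph{Step 3: a dynamic lower bound.} We use Davies' method \cite{Davies}. If $|\nabla\phi|\le\theta$, conjugation by $e^\phi$ lowers the real part of the form $H$ by at most $\theta^2/2$. By \eqref{bracket}, $e^{-\phi}e^{-hH}e^{\phi}$ therefore has norm at most $e^{h\theta^2/2}$ on $L^2$. Unbounded $\phi$ are covered by truncation. We take for $\phi(x)$ the scalar product of a vector $\theta_j\in\R^N$ with the increasing rearrangement of $x$, so that $|\nabla\phi|=|\theta_j|$ almost everywhere.

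Fix $0<u_1<\dots<u_k<S$, put $s_j=u_jt$, and let
\[
\Phi=\sum_{j<k}\Big(\theta_j\cdot\Delta_jZ-\frac12|\theta_j|^2\Delta_js\Big)+\frac{NR^2}{t^2}\int_{s_1}^{s_k}\cE_N(Z_s)\,ds-\frac{|Z_{s_k}|^2}{R^2},
\]
where $\Delta_j$ now denotes increments in time. The Feynman--Kac formula and the norm bound give
\[
\E^0_z\,e^{\Phi-(L_{s_k}-L_{s_1})/N}\le\|G_{s_1}^{\otimes N}\|_{L^2}\,\|e^{-|x|^2/R^2}\|_{L^2}=\Big(\frac{R^2}{8s_1}\Big)^{N/4}.
\]
The optimal law has density $e^{U_{S_N}(z)-L_{S_N}/N}$. Under this law, Jensen's inequality gives
\begin{equation}\label{entropy}
\E\,\Phi\le U_{S_N}(z)+\frac N4\log\frac{R^2}{8s_1}=U_{S_N}(z)+o(NR^2/t).
\end{equation}

\emph{Step 4: convergence.} Start $Z=Z^{S_N}$ from the points of Step 1, and put $Y^N_u=\E\hat Z_{ut}$. Rearrangement is a contraction, so \eqref{upper} gives $\E\|\hat Z_{ut}-\hat Z_{u't}\|^2\le C|u-u'|$. Along a subsequence, $Y^N_u\rightharpoonup Y_u$ for every $u<S$, where $Y$ is a continuous path in $\cQ$ starting at $Q_0$. By \eqref{var}, $\E\|\hat Z_{ut}-Y^N_u\|^2\le ut/R^2\to0$. Hence \eqref{static} yields $\liminf\E\,\cE_N(Z_{ut})\ge F(Y_u)$.

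Choose $\theta_j=\E\Delta_jZ/\Delta_js$ in \eqref{entropy}. The last term of $\Phi$ has expectation $O(N)$, which is negligible. With \eqref{upper} and Fatou's lemma we get
\begin{equation}\label{lsc}
\limsup\sum_{j<k}\frac{\|\Delta_jY^N\|^2}{2\Delta_ju}+\int_{u_1}^{u_k}F(Y_u)\,du\le A_* .
\end{equation}
By weak convergence, $\|\Delta_jY^N\|^2=\|\Delta_jY\|^2+\|\Delta_j(Y^N-Y)\|^2+o(1)$. Refining the partition first shows that $A(Y)\le A_*$. So $Y$ is a minimizer, and it is unique by strict convexity.

It then follows from \eqref{lsc} that $\limsup\sum_j\|\Delta_j(Y^N-Y)\|^2/\Delta_ju$ is arbitrarily small for fine partitions. Take partitions containing $u=1$, and use $\|Y^N_{u_1}-Y_{u_1}\|\le C\sqrt{u_1}+o(1)$. This gives $Y^N_1\to Y_1$ in norm, and \eqref{var} completes the proof.
\end{proof}

\paragraph*{Hodograph transform and capacitor representation}

The Euler--Lagrange equation of $A$ is
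\begin{equation}\label{euler}
\partial_u^2\Xi=\partial_qP,\qquad P=-f'(\partial_q\Xi)=me_\kappa'(m)-e_\kappa(m),\qquad m=1/\partial_q\Xi .
\end{equation}
By a \emph{spreading solution} we mean a smooth solution on $(0,\infty)\times(0,1)$, with $m>0$, that has the following properties.
\begin{itemize}
\item[(i)] $P\to0$ as $q\to0$ and as $q\to1$.
\item[(ii)] $\Xi$, $\partial_u\Xi$, $\partial_u^2\Xi$ and $m$ are bounded when $u$ stays in a compact subset of $(0,\infty)$.
\item[(iii)] $\|\Xi_u\|\to0$ as $u\to0$, and $\|\dot\Xi_u\|\to0$ as $u\to\infty$.
\end{itemize}
For $\kappa=0$ and $\kappa=\infty$, the quantile functions $\Xi^0$ of $m_{\rm par}$ and $\Xi^\infty$ of $m_{\rm sc}$ are spreading solutions. Indeed $\partial_qP=\partial_xe_\kappa'(m)$, and both sides of \eqref{euler} equal $-2x/(9u^2)$ in the first case and $-x/(4u^2)$ in the second. The other cases reduce to $\kappa=1$ by the scaling $\Xi^\kappa_u=\kappa^{-1}\Xi^1_{\kappa^2u}$.

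To construct $\Xi^1$ we need an identity for the averages $\langle h\rangle=\int_{-B}^B\rho h\,d\lambda$. For the moments of $\rho$ it is known from the work of Ristivojevic \cite{Rist}. We include a proof.

Let $K(\lambda)=1/(\pi(1+\lambda^2))$, and let $K_B$ be convolution with $K$ over $[-B,B]$. This operator is symmetric and has norm less than one. The dressed function $h^d=(1-K_B)^{-1}h$ is smooth in $(B,\lambda)$ when $h$ is smooth. We have $\rho=1^d/2\pi$, and $\zeta=1^d(B)$ satisfies $1\le\zeta\le1+2m$.

\begin{lemma}\label{dress}
One has $dm/dB=\zeta^2/\pi$ and $e''=\pi^2m/\zeta^4$. For smooth even $h$,
\[
\partial_m\langle h\rangle=h^d(B)/\zeta,\qquad\partial_m^2\langle h\rangle=\frac{e''(m)}m\,\langle h''\rangle .
\]
\end{lemma}

\begin{proof}
Put $k=K(\cdot-B)+K(\cdot+B)$. Differentiating \eqref{love} gives $\partial_B1^d=\zeta k^d$. By the symmetry of $K_B$,
\[
\partial_B\langle h\rangle=\frac\zeta\pi h(B)+\frac\zeta{2\pi}\int_{-B}^Bk\,h^d=\frac\zeta\pi\,h^d(B).
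\]
This gives $dm/dB$, and shows that $\beta:=\partial_m\langle h\rangle$ equals $h^d(B)/\zeta$.

The function $(h-\beta)^d$ vanishes at $\pm B$, so no boundary terms appear when its equation is differentiated. Its $\lambda$ derivative is the odd function $\psi=(h')^d$, and its $B$ derivative is $-(\partial_B\beta)1^d$. Since it vanishes at $\lambda=B$ for every $B$, we get $\psi(B)=\zeta\,\partial_B\beta$.

One more differentiation gives $(1-K_B)\psi'=h''-\psi(B)k$. Integrate this against $\rho$, using $(1-K_B)\rho=1/2\pi$ and $\langle k\rangle=(\zeta-1)/\pi$. The result is $\langle h''\rangle=\zeta\psi(B)/\pi$. Hence $\partial_m\beta=\pi^2\langle h''\rangle/\zeta^4$. The choice $h=\lambda^2/2$ gives $e''$.
\end{proof}

\begin{proposition}\label{exact}
Part (a) of the Theorem holds, and the quantile function $\Xi^1$ of $m_*$ is a spreading solution for $\kappa=1$.
\end{proposition}

\begin{proof}
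\emph{Local identities.} Put $\omega(v)=1/v-1/(v+1)$ and $\Theta=-\omega'$. Lemma~\ref{dress}, applied to the even part of $\omega(v+i\lambda)$, gives the linear elliptic equation
\begin{equation}\label{laplace}
\Omega_{mm}+\frac{e''(m)}m\,\Omega_{vv}=0 .
\end{equation}
Define $\tau(v,m)$ and $x(v,m)$ by \eqref{hodo}, and put $q=1-\Omega+m\Omega_m$. Direct differentiation and \eqref{laplace} give
\begin{equation}\label{forms}
dx=v\,d\tau+\frac{dq}m,\qquad q_v=-m^2\tau_m,\qquad q_m=me''\tau_v .
\end{equation}
The Jacobian of $(v,m)\mapsto(\tau,q)$ is therefore $\mathcal D=me''\tau_v^2+m^2\tau_m^2$. Where $\mathcal D>0$ we can use $(\tau,q)$ as coordinates, and then
\begin{equation}\label{inverse}
\partial_\tau x=v,\qquad\partial_qx=\frac1m,\qquad\partial_\tau v=\frac{me''\tau_v}{\mathcal D}=me''\,\partial_qm=\partial_qP .
\end{equation}
This is \eqref{euler}. It remains to prove that the change of variables is global.

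\emph{Positivity of the Jacobian.} On the whole line let $b=\pi(\rho\mathbf 1_{[-B,B]}-K_B\rho)$. By the semigroup property of the Poisson kernel,
\[
\Omega=\frac1\pi\int_\R\frac{v\,b(\lambda)}{v^2+\lambda^2}\,d\lambda .
\]
The even function $b$ has integral zero, and equals $\frac12$ on $[-B,B]$ by \eqref{love}. For $\lambda>B$ it is negative and $O(\lambda^{-2})$, and $b'>0$. Its jump at $B$ is $-\zeta/2$. Hence $\int_B^\infty\lambda b'\,d\lambda=B\zeta/2$, and an integration by parts yields
\begin{equation}\label{positive}
m\tau=-\Omega_v=\frac2\pi\int_B^\infty\Big(\frac1{v^2+B^2}-\frac1{v^2+\lambda^2}\Big)\lambda\,b'(\lambda)\,d\lambda .
\end{equation}
Thus $\tau>0$ and $\tau_v<0$ for $v>0$, and $\tau$ extends to a smooth even function of $v\in\R$. Since $\Omega(0^+,m)=\frac12$, the functions $\Omega-\frac12$, $x$ and $q-\frac12$ extend to smooth odd functions of $v$. Eqs.~\eqref{laplace} and \eqref{forms} then hold on the half plane $m>0$.

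On the axis $v=0$, Eq.~\eqref{positive} gives $\tau\le\zeta/(\pi mB)$, which tends to $0$ as $m\to\infty$. There $\tau_{vv}\le0$, so $m\tau(0,m)$ is convex in $m$ by \eqref{laplace}. Being convex and $o(m)$, it is nonincreasing. Hence $\tau_m(0,m)<0$, and $\mathcal D>0$ everywhere.

\emph{Global inversion.} For $v>0$ we have $\tau=\langle\Theta(v+i\,\cdot)\rangle/m$, an average with respect to a probability measure. From $\Theta(v+i\lambda)=\int_0^12(v+s+i\lambda)^{-3}ds$ we get
\begin{equation}\label{speed}
\tau(v,m)\le\Theta(v).
\end{equation}
As $m\to0$ we have $B\to0$. By Lemma~\ref{dress}, locally uniformly in $v>0$,
\begin{equation}\label{limits}
\tau\to\Theta(v),\qquad\tau_v\to\Theta'(v)<0,\qquad q\to1,\qquad x\to v\Theta(v)+\omega(v).
\end{equation}
Since $\tau(0,m)\ge\tau(v,m)$ and $\Theta(0^+)=\infty$, the function $\tau(0,\cdot)$ decreases from $\infty$ to $0$.

Fix $u>0$ and define $\bar m(u)$ by $\tau(0,\bar m)=u$. For $m>\bar m$ the equation $\tau=u$ has no solution. For $m<\bar m$ it has exactly two, $\pm v(u,m)$. They merge at $m=\bar m$ and tend to $\pm\Theta^{-1}(u)$ as $m\to0$. The level set $\{\tau=u\}$ is thus a single smooth arc. Along it $q$ is strictly monotone, because $\mathcal D>0$, and runs from $0$ to $1$ by \eqref{limits}.

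It follows that $(v,m)\mapsto(\tau,q)$ is a diffeomorphism onto $(0,\infty)\times(0,1)$. Let $\Xi^1$ be $x$ in these coordinates. By \eqref{inverse} it is the quantile function of the density $m$, and $x>0$ corresponds to $v>0$. The edge is $(\tau,x_+)=(\Theta,v\Theta+\omega)$, which is \eqref{edge}.

Property (i) holds because $m\to0$ at the two ends of the arc. Property (iii) follows from $|x|\le x_+(u)$ and from $|v|\le\Theta^{-1}(u)$, which is \eqref{speed}. These bounds and $m\le\bar m(u)$ also give (ii), except for the acceleration. For $u$ in a compact set and $m$ small, \eqref{inverse} and \eqref{limits} give $|\partial_\tau v|\le1/|\tau_v|\le C$. The remaining values of $(v,m)$ form a compact subset of the half plane.
\end{proof}

The following formal limits, which the proof does not use, explain the relation with \cite{BGU}. A wide capacitor is a dipole layer, with $B\simeq2\sqrt m$ and $\Omega\simeq\frac12(1-v/\sqrt{v^2+B^2})$. Then \eqref{hodo} becomes $\tau=2(v^2+4m)^{-3/2}$, which is the point charge solution of \cite{BGU}. (Similar electrostatic hodographs occur in the theory of unstable media \cite{TZ}.) A narrow capacitor acts as a single disc, with $B\simeq\pi m$ and $\Omega\simeq\pi^{-1}\arctan(B/v)$. Then $\tau=(v^2+\pi^2m^2)^{-1}$, which is the semicircle.

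\paragraph*{Universality}

We still have to compare the minimizer of Proposition~\ref{hydro} with the spreading solution. The next lemma is a variational form of a familiar property of second order equations governed by monotone operators \cite{Brezis}.

\begin{lemma}\label{compare}
Let $Y$ be the minimizer of Proposition~\ref{hydro} and let $\Xi$ be a spreading solution. Then $\|Y_1-\Xi_1\|\le\|Q_0\|+\|\dot\Xi_S\|$.
\end{lemma}

\begin{proof}
Fix $u>0$ and $Q\in\cQ$. By (i) and (ii), $0<P\le C\min(q,1-q)$, while $|Q(q)|\le\|Q\|\min(q,1-q)^{-1/2}$. We may therefore integrate by parts:
\[
\int PQ'\,dq\le\int P\,dQ=-(\ddot\Xi_u,Q),
\]
with equality for $Q=\Xi_u$. Convexity of $f$ then gives $F(Q)\ge F(\Xi_u)+(\ddot\Xi_u,Q-\Xi_u)$.

Fix $s>0$, and put $\tilde Y_u=\Xi_{s+u}$ and $V=\dot\Xi_{s+S}$. The last inequality and an integration by parts in time show that $\tilde Y$ minimizes $Y'\mapsto A(Y')-(V,Y'_S)$ among paths starting at $\Xi_s$.

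Let $D=Y-\tilde Y$, $d=\|D\|$ and $h(u)=d(0)+\eta+u\|V\|$, with $\eta>0$. Put $\chi=\min(1,h/d)$, $\theta=(1-\chi)/2$ and $w=(d-h)_+$. The paths $Y-\theta D$ and $\tilde Y+\theta D$ take values in $\cQ$ and have the same starting points as $Y$ and $\tilde Y$. Their sum is $Y+\tilde Y$ and their difference is $\chi D$. By convexity, the sum of their potential energies is at most $F(Y)+F(\tilde Y)$. Adding the two minimality inequalities gives
\[
\frac14\int_0^S\big(\|\dot D\|^2-\|\partial_u(\chi D)\|^2\big)du\le\theta(S)\,\|V\|\,d(S)=\frac12\|V\|\,w(S).
\]
Where $d>h$ we have $\|\partial_u(\chi D)\|^2=\dot h^2+\chi^2(\|\dot D\|^2-\dot d^2)$, so the integrand is at least $\dot d^2-\dot h^2=\dot w^2+2\|V\|\dot w$. Elsewhere the integrand and $\dot w$ vanish almost everywhere. It follows that $\int\dot w^2\le0$, so $d\le h$. Take $u=1$ and let $\eta,s\to0$.
\end{proof}

\begin{proof}[Proof of parts (b) and (c) of the Theorem]
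It is enough to consider subsequences along which $\kappa_N\to\kappa$. Let $Z$ be the ranked process of the given game. We first show that
\begin{equation}\label{goal}
\E\|\hat Z_t-\Xi^\kappa_1\|^2\longrightarrow0 .
\end{equation}

Since $c_T$ is bounded and $R^2/t\to\infty$, we have $\cJ_0(a)-U_T(x)=o(NR^2/t)$. Fix $\varepsilon>0$, and start $Z^T$ from $z_i=\varepsilon Ri/N$. These points converge to $Q_0(q)=\varepsilon q$. By \eqref{near},
\[
\big(\E\|\hat Z_t-\hat Z^T_t\|^2\big)^{1/2}\le\varepsilon+o(1).
\]

Next use the first bound of Lemma~\ref{rough} if $\kappa=0$, and the second, with $Nb^2=\varepsilon^2t$, if $\kappa>0$. In both cases
\[
\frac t{R\sqrt N}\Big(\frac{8U_{T'}(z)}{T'}\Big)^{1/2}\le C_\varepsilon\Big(\frac t{T'}\Big)^{1/3}\qquad\text{for all }T'\ge t .
\]
The series \eqref{chain} is thus dominated by a geometric one. For each $M\ge2$ and all large $N$, it provides $S_N\in[Mt,4Mt)$ with
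\[
\big(\E\|\hat Z^T_t-\hat Z^{S_N}_t\|^2\big)^{1/2}\le C'_\varepsilon M^{-1/3}.
\]
Proposition~\ref{hydro} and Lemma~\ref{compare} apply along any subsequence on which $S_N/t$ converges. Hence
\[
\limsup\big(\E\|\hat Z_t-\Xi^\kappa_1\|^2\big)^{1/2}\le2\varepsilon+C'_\varepsilon M^{-1/3}+\sup_{u\ge M}\|\dot\Xi^\kappa_u\| .
\]
Letting $M\to\infty$ and then $\varepsilon\to0$ proves \eqref{goal}.

For $\kappa=0$ and $\kappa=\infty$, Eq.~\eqref{goal} gives the two convergence statements in (c). For $0<\kappa<\infty$ it gives \eqref{main}, because $N^2\Xi^1_{t/N^3}/R=\Xi^{\kappa_N}_1\to\Xi^\kappa_1$. To obtain \eqref{main} in the two extreme cases we need
\[
\tau^{-2/3}\,\Xi^1_\tau\to\Xi^0_1\quad(\tau\to0),\qquad\tau^{-1/2}\,\Xi^1_\tau\to\Xi^\infty_1\quad(\tau\to\infty).
\]
Let $\tau_j\to0$, and consider the optimally played games with $x=0$, $c_T=0$, $t=\tau_jN^3$ and $T=Nt$. By the case $\kappa=\sqrt{\tau_j}$, we can choose $N_j\ge j$ so large that $t\ge j$ and the left side of \eqref{main} is below $t^{4/3}/j$. The resulting sequence of games has $\kappa=0$, and \eqref{goal} applied to it gives the first limit. The second is proved in the same way.

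It remains to see that the parabola fails when $\kappa>0$. For $\kappa=\infty$ this is clear, since $\sqrt{Nt}=o(t^{2/3})$. Along the edge \eqref{edge} one has $dx_+/d\tau=v$ and $\tau=\Theta(v)<2/v^3$. Therefore $x_+(\tau)<3(\tau/2)^{2/3}$, and $m_*(\tau,\cdot)\ne m_{\rm par}(\tau,\cdot)$ for every $\tau>0$.
\end{proof}

The scaling law of \cite{BGU} is thus a property of the noisy $N$-player game itself, and it lasts until times of order $N^3\mu^2\sigma^6/g^2$. The proof also separates the roles of two structures. Convexity makes the crowd forget its boundary conditions, and integrability identifies the profile that remains. Our result concerns controls that minimize, or nearly minimize, the potential \eqref{potential}; closed-loop equilibria are not covered. It also describes the density rather than individual players. Whether the outermost player follows the curve \eqref{edge}, and how it fluctuates, is left open.

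\end{document}
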